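\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\fro}[1]{\lVert #1\rVert_{F}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{*}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Sb}{\bar{\Sigma}}

\title{Matrix Completion with a Majority of Fake Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

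\begin{document}
\maketitle

\begin{abstract}
A recommender system must predict the missing ratings of honest users although other accounts belong to an adversary. For low-rank ratings, known efficient algorithms for exact recovery need an incoherent matrix, and the fraction of fake users they tolerate tends to zero with the sampling rate. We give a polynomial-time algorithm that tolerates {\em any} constant fraction of fake users below one, for {\em every} rating matrix of rank $r$. With $n$ users and $n$ items, $O(r\log^3 n)$ random ratings per honest user suffice to recover the honest ratings outside an arbitrarily small constant fraction of users and items. The error is within a constant factor of the noise level, and the sample size does not depend on the precision or the condition number. The algorithm alternates between reweighting users and items and solving a least squares problem with a nuclear norm penalty. We show that whenever it stops, almost all honest users have full weight and are predicted correctly.
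\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank matrix completion is the standard model of collaborative filtering. Rows are items, columns are users, and each user reveals a few entries. If the matrix is square, incoherent and of rank $r$, then $\widetilde O(r)$ random ratings per user determine the rest, which can be computed efficiently \cite{CR09,Rec11}. In practice anyone can open an account, and fake accounts are used to steer recommendations \cite{LR04}. Chen, Xu, Caramanis and Sanghavi \cite{CXCS16} formalized this threat by giving an adversary control of whole columns, including the choice of which entries are observed. We use the following strong form of their model.

\begin{definition}[Completion with fake users]\label{def:model}
There are $m$ items and $n$ users. Fix an integer $r\ge1$, numbers $p,\alpha\in(0,1]$, and a noise bound $\zeta>0$. A set $\Omega_0\subset[m]\times[n]$ contains each pair independently with probability $p$. After seeing $\Omega_0$, the adversary chooses a set $H\subset[n]$ of $h\ge\alpha n$ {\em honest} users, a matrix $M\in\R^{m\times H}$ of rank at most $r$, a set $\Omega\supset\Omega_0\cap([m]\times H)$, and ratings $Y_{ij}$ for $(i,j)\in\Omega$. The only restriction on the ratings is
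\begin{equation}\label{eq:noise}
\sum_{(i,j)\in\Omega,\ j\in H}(Y_{ij}-M_{ij})^2\le \zeta^2\, pmh .
\end{equation}
The users outside $H$ are {\em fake}. The learner is given $\Omega$, the ratings, and $r,p,\alpha,\zeta$, but not $H$. It must output a matrix $L\in\R^{m\times n}$ whose honest columns approximate $M$.
\end{definition}

Fake users may thus rate any number of items, with any values, in full knowledge of the honest data. If the honest ratings are noiseless, the learner may take $\zeta$ as small as it likes.

The basic quantity is the fraction $1-\alpha$ of fake users that can be tolerated. For a fully observed $\mu$-incoherent matrix, outlier pursuit recovers the column space when this fraction is $O(1/(\mu r))$ \cite{XCS12}. With missing entries, \cite{CXCS16} tolerates a fraction $p/\mathrm{poly}(\mu r,\log(m+n))$, and shows that no algorithm recovers the column space beyond $O(p/(\mu r))$. When $m=n$ and each user gives $\widetilde O(r)$ ratings, this permits at most polylogarithmically many fake users. Methods for approximate recovery admit more, but they assume bounded ratings and their error has a term proportional to the corrupted fraction \cite{KLT17}.

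The obstruction behind the lower bound is local: a few fake users can outvote the honest raters of one item. It does not say that they can damage many predictions. This leaves a basic question open. Can an efficient algorithm, given $\widetilde O(r)$ ratings per user, recover almost all honest ratings exactly when a constant fraction of the users, or even most of them, are fake?

\subsection{Main results}

We show that it can. We assume nothing about $M$ beyond its rank. The only requirement concerns $pm$, the expected number of random ratings per user. Let $\epsilon\in(0,1)$ be the fraction of users and items that we are willing to give up.

\begin{assumption}[Sampling rate]\label{as:rate}
For a sufficiently large absolute constant $C$,
\[
pm\ \ge\ C\Big(1+\frac{m}{\alpha n}\Big)\frac{r\log^3(m+n)}{\alpha^2\epsilon^5}.
\]
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as:rate}, the following holds with probability at least $1-(m+n)^{-10}$ over $\Omega_0$, for all choices of the adversary. Algorithm~\ref{alg:main} returns a matrix $L$ for which there are sets $A\subset[m]$ and $B\subset H$ with $|A|\ge(1-\epsilon)m$, $|B|\ge(1-\epsilon)h$, and
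\begin{equation}\label{eq:main}
\fro{(L-M)_{A\times B}}\le 2^{12}\,\zeta\sqrt{mh}.
\end{equation}
The running time is polynomial in $m$, $n$ and $\log(2+\fro{Y}/\zeta)$.
\end{theorem}

\begin{remark}[Tolerance and sample size]
To our knowledge, this is the first efficient algorithm that reaches arbitrary precision from $\widetilde O(r)$ ratings per user when a constant fraction of users is fake. The loss $\epsilon$ is not tied to that fraction: one can recover $99\%$ of the honest entries when $99\%$ of the accounts are fake. For constant $\alpha$ and $\epsilon$, the honest users supply $O(r(m+h)\log^3(m+n))$ ratings. This matches the number of degrees of freedom of $M$ up to the logarithmic factor.
\end{remark}

\begin{remark}[Some entries must be given up]
Take two equally large groups of users. The first rates every item $1$. The second does the same, except that it rates the first item $-1$. A user who has not rated that item fits either group, and either group, joined by all such users, can serve as $H$. Hence no algorithm recovers every honest entry, even for perfectly incoherent matrices of rank one.
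\end{remark}

\begin{table}[t]
\caption{Efficient algorithms for low-rank recovery with corrupted columns.}\label{tab:comp}
\centering
\def\arraystretch{1.25}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\hline
Work & Conditions besides rank & Fraction of fake users & What is recovered\\
\hline
\cite{XCS12} & $\mu$-incoherent, $p=1$ & $O(1/(\mu r))$ & the column space\\
\cite{CXCS16} & $\mu$-incoherent & at most $O(p/(\mu r))$ & all honest entries\\
\cite{KLT17} & bounded entries & appears in the error & an approximation in mean square\\
\cite{KLLST23} & none & $0$ & most rows and columns\\
{\bfseries Theorem~\ref{thm:main}} & none & any constant below $1$ & most rows and honest columns\\
\hline
\end{tabular}}
\end{table}

Table~\ref{tab:comp} compares the theorem with earlier results. Assumption~\ref{as:rate} does not involve $\zeta$, so precision costs only running time. In particular, taking $\zeta=2^{-14}/\sqrt{mn}$ makes the right side of \eqref{eq:main} at most $1/4$, which gives the following.

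\begin{corollary}[Exact recovery]\label{cor:exact}
Suppose that Assumption~\ref{as:rate} holds, $M$ has integer entries, and the honest ratings are noiseless. With probability at least $1-(m+n)^{-10}$, rounding the output of Algorithm~\ref{alg:main} recovers $M$ exactly on a $(1-\epsilon)m\times(1-\epsilon)h$ submatrix.
\end{corollary}

The sets $A$ and $B$ are part of the analysis, and the algorithm does not identify them. We have not tried to optimize the constants or the powers of $\alpha$ and $\epsilon$. As is customary, we treat a singular value decomposition as a polynomial-time operation.

\subsection{Overview of our techniques}

We do not try to decide which users are fake. Instead we limit how much of the rank of the solution any one user can consume.

\medskip
\noindent{\bfseries 1) Bounding the effective rank by reweighting.}
Every user and item has a weight in $(0,1]$, which multiplies its column or row. The {\em effective rank} of the weighted solution is the sum of its singular values, each capped at $1$. It can be apportioned among the users, and also among the items. We call the share of a user or item, plus its fitting error, its {\em load}. We halve a weight when the load is above a budget, and double it when the load is well below. This keeps the effective rank at $O(r/(\alpha\epsilon))$ whatever the fake users do. Between reweightings we refit the solution by a convex program. All steps decrease one potential function.

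\medskip
\noindent{\bfseries 2) Generalization without incoherence.}
On the honest columns, the weighted error has small effective rank and is small on the observed entries. We show that every such matrix is small outside a few rows and columns (Lemma~\ref{lem:block}). The statement holds uniformly over all matrices of all magnitudes. The same ratings can therefore be reused in every iteration.

\medskip
\noindent{\bfseries 3) Honest users keep their weight.}
A small weighted error means little if the honest weights are tiny. A user of weight below $1$ must carry a sizable load. If many honest users did so, their total load would be far above $r$. Replacing their predictions by the truth, which has rank $r$, would then improve the convex objective (Lemma~\ref{lem:load}). So the algorithm cannot stop in such a state. The delicate point is that the replacement can be made only on the rows where the error is known to be small. The item budgets let us control the other rows.

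\subsection{Related works}

The closest work on the problem is \cite{CXCS16}. Another line of work lets the adversary corrupt scattered entries, at random positions or with a bound on their number in each row and column \cite{CLMW11,HKZ11,CGJ17}. Those models do not allow a fake user. Kelner, Li, Liu, Sidford and Tian \cite{KLLST23} showed that, with no adversary, most rows and columns of an arbitrary low-rank matrix can be completed from a nearly optimal number of entries. We adopt their notion of success, and like them we set aside heavy rows and columns.

Learning from an honest minority has been studied for users with nearly identical preferences, in interactive recommendation \cite{AAAP06} and in crowdsourcing \cite{SVC16}. Charikar, Steinhardt and Valiant \cite{CSV17} developed a general method that fits one parameter per data point under a trace penalty and lowers the weights of costly points. Our algorithm has the same outline. Hardt and Moitra \cite{HM13} gave evidence that finding the honest subspace is hard in general, even with no missing entries. We avoid that task, because the effective rank of our solution may exceed $r$.

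Several ingredients are known. Refitting against a logarithmic spectral penalty is the log-determinant heuristic of Fazel, Hindi and Boyd \cite{FHB03}. Rescaling points to even out their leverage goes back to Tyler \cite{Tyl87} and Forster \cite{For02}, and soft outlier removal appears in \cite{ABL17}. Max-norm bounds for completion were introduced in \cite{SS05} and sharpened in \cite{FS11}; Proposition~\ref{prop:sampling} is a bound of that kind. Our contribution is the two-sided reweighting and the analysis of its stopping points.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:guarantee} states the intermediate results and derives Theorem~\ref{thm:main}. Section~\ref{sec:con} lists open questions. The appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\fro{\cdot}$ for the Frobenius norm and $\nuc{\cdot}$ for the nuclear norm. The max-norm $\mx{E}$ is the least value of $\max_i\|u_i\|_2\cdot\max_j\|v_j\|_2$ over factorizations $E_{ij}=u_i\cdot v_j$. The operator $\PO$ sets the entries outside $\Omega$ to zero, and we put $Y_{ij}=0$ there. Logarithms are natural. The algorithm uses the parameters
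\begin{equation}\label{eq:params}
R=\frac{2^{19}r}{\alpha\epsilon},\qquad a=\frac Rn,\qquad b=\frac{32R}{\epsilon m},\qquad \lambda=\frac1\zeta\sqrt{\frac{r}{\alpha mn}} .
\end{equation}
Here $a$ is the budget of a user and $b$ is the budget of an item.

A {\em state} consists of a matrix $L\in\R^{m\times n}$, user weights $S=\mathrm{diag}(s_1,\dots,s_n)$ and item weights $T=\mathrm{diag}(t_1,\dots,t_m)$. All weights lie in $\{1,\frac12,\frac14,\dots\}$. The weighted solution and the weighted residual are
\[
X(L)=\lambda\,TLS,\qquad \Delta(L)=\frac{\lambda}{\sqrt p}\,T\,\PO(L-Y)\,S .
\]
For the current $L$ we write $X$ and $\Delta$. Let $X=U\Sigma V^\top$ be a thin singular value decomposition with $\Sigma\succ0$, and let $\Sb$ be $\Sigma$ with its entries capped at $1$.

\begin{definition}[Effective rank and loads]\label{def:load}
The effective rank is $\rho=\tr\Sb$. Let $G=V\Sb V^\top$ and $G'=U\Sb U^\top$. The loads of user $j$ and item $i$ are
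\[
c_j=G_{jj}+\sum_i\Delta_{ij}^2,\qquad d_i=G'_{ii}+\sum_j\Delta_{ij}^2 .
\]
Thus $\sum_jc_j=\sum_id_i=\rho+\fro{\Delta}^2$.
\end{definition}

The {\em preconditioner} $W=I-U(I-\Sb\Sigma^{-1})U^\top$ shrinks the singular values of $X$ that exceed $1$ down to $1$. It satisfies
\begin{equation}\label{eq:W}
0\prec W\preceq I,\qquad I-W\preceq G',\qquad N:=WX=U\Sb V^\top .
\end{equation}

\section{Main Algorithm}\label{sec:alg}

We first recall the existing method and then explain where ours departs from it.

\subsection{The approach of \cite{CXCS16}}

That method trims the columns with too many ratings. It then writes the observed data as $L+Z$ and minimizes $\nuc{L}$ plus a multiple of the sum of the column norms of $Z$. The analysis certifies that $L$ has the true column space and that $Z$ is supported on the fake columns. No such certificate can exist once fake users are able to outvote the honest raters of an item.

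\subsection{Our algorithm}

We let the solution fit fake users too, as long as they are cheap to fit. The right price is close to the rank: a direction should cost about the same whether its singular value is large or huge. We therefore use the penalty
\[
f(X)=\sum_k\varphi(\sigma_k(X)),\qquad
\varphi(\sigma)=\begin{cases}\sigma,&\sigma\le1,\\ 1+\log\sigma,&\sigma>1,\end{cases}
\]
and define the potential
\begin{equation}\label{eq:potential}
\Psi=f(X)+\frac12\fro{\Delta}^2+a\sum_j\log\frac1{s_j}+b\sum_i\log\frac1{t_i}.
\end{equation}
The derivative of the first two terms with respect to $\log s_j$ is the load $c_j$. Algorithm~\ref{alg:reweight} accordingly moves each weight until its load is within a factor $4$ of the budget, or until the weight reaches $1$. The total item budget exceeds the total user budget by a factor $32/\epsilon$. As a result, fake users can lower the weights of only a few items.

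To update $L$ we hold $S$, $T$ and $W$ fixed and minimize the convex function
\begin{equation}\label{eq:refit}
\Phi(L')=\nuc{W X(L')}+\frac12\fro{\Delta(L')}^2 .
\end{equation}
Up to an additive constant, $\Phi$ is an upper bound on $\Psi$ that is tight at the current $L$. Algorithm~\ref{alg:main} alternates the two updates.

\begin{algorithm}[t]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Ratings $Y$ on $\Omega$; parameters $r,p,\alpha,\epsilon,\zeta$.
\ENSURE A matrix $L$.
\STATE $L\gets Y$, $S\gets I$, $T\gets I$.
\LOOP
\STATE Update $S$ and $T$ by Algorithm~\ref{alg:reweight}.
\STATE Compute $W$ for the current state, and find $L'$ with $\Phi(L')\le\min\Phi+1$.
\STATE If $\Phi(L')\le\Phi(L)-1$, set $L\gets L'$. Otherwise return $L$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Reweighting}\label{alg:reweight}
\begin{algorithmic}[1]
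\REQUIRE A state $(L,S,T)$.
\ENSURE New weights $S$ and $T$.
\STATE Apply the rules below one at a time, recomputing the loads after each, until none applies.
\STATE \quad If $c_j>4a$, halve $s_j$. If $c_j<a/4$ and $s_j<1$, double $s_j$.
\STATE \quad If $d_i>4b$, halve $t_i$. If $d_i<b/4$ and $t_i<1$, double $t_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Other potential approaches}

One could try to grow a subspace in rounds, each time adding the top singular vectors of the normalized residuals. The dimension of the subspace, and with it the number of ratings, would then grow with the number of bits of precision. In our algorithm the budgets cap the effective rank however many iterations are run.

\section{Performance Guarantees}\label{sec:guarantee}

We first analyze the algorithm under a deterministic condition on the observed set. We then verify that a random set satisfies it.

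\subsection{Deterministic results}

\begin{assumption}[Sampling condition]\label{as:sampling}
For some $\kappa>0$ and every $E\in\R^{m\times H}$,
\[
\fro{E}^2\le\frac{50}{p}\fro{\PO E}^2+\kappa\, mh\,\mx{E}^2 .
\]
\end{assumption}

\begin{theorem}[Main deterministic result]\label{thm:det}
Suppose that $h\ge\alpha n$, $\rank M\le r$, and \eqref{eq:noise} holds. If Assumption~\ref{as:sampling} holds with $\kappa\le 2^{-87}\alpha^2\epsilon^5/r$, then the output of Algorithm~\ref{alg:main} satisfies \eqref{eq:main} for some $A\subset[m]$ and $B\subset H$ with $|A|\ge(1-\epsilon)m$ and $|B|\ge(1-\epsilon)h$.
\end{theorem}

The proof combines three lemmas. The first holds for every input.

\begin{lemma}\label{lem:stop}
Algorithm~\ref{alg:main} stops in time polynomial in $m$, $n$, $\log\frac{2r}{p\alpha\epsilon}$ and $\log(2+\fro{Y}/\zeta)$. Its final state satisfies:
\begin{enumerate}
\item $c_j\le4a$ for all $j$, and $c_j\ge a/4$ whenever $s_j<1$;
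\item $d_i\le4b$ for all $i$, and $d_i\ge b/4$ whenever $t_i<1$;
\item $\Phi(L')\ge\Phi(L)-2$ for all $L'$.
\end{enumerate}
\end{lemma}

The second removes the max-norm from Assumption~\ref{as:sampling}, at the price of a few rows and columns.

\begin{lemma}\label{lem:block}
Suppose that Assumption~\ref{as:sampling} holds. Let $\beta_1,\beta_2\in(0,1)$ and $\kappa'=\kappa/(\beta_1\beta_2)$. Let $E\in\R^{m\times H}$ be the sum of a matrix of rank at most $k$ and a matrix of nuclear norm at most $\nu$, where $4\kappa'k\le1$. Then there are $A_0\subset[m]$ and $B_0\subset H$, omitting at most $\beta_1m$ items and $\beta_2h$ users, such that
\[
\fro{E_{A_0\times B_0}}^2\le\frac{100}{p}\fro{\PO E}^2+4\kappa'(\nu+1)^2 .
\]
\end{lemma}

The third is the main step. It bounds the load of the honest users by their weighted error. In the final state, let
\begin{equation}\label{eq:E}
E_{ij}=\lambda\,t_is_j(L_{ij}-M_{ij})\quad(i\in[m],\ j\in H),\qquad r'=\frac{rh}{\alpha n}\ge r .
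\end{equation}

\begin{lemma}\label{lem:load}
Suppose that $h\ge\alpha n$, $\rank M\le r$, and \eqref{eq:noise} holds. In the final state, let $A_0\subset[m]$ satisfy $\sum_{i\notin A_0}d_i\le r$, and let $B_0\subset H$. Then
\[
\sum_{j\in B_0}c_j\le 30r'+16\sqrt r\,\fro{E_{A_0\times B_0}} .
\]
\end{lemma}

Lemma~\ref{lem:block} bounds the squared error linearly in the honest load, and Lemma~\ref{lem:load} bounds that load linearly in the error. Together they force the load to be $O(r')$. This is too little for more than $\epsilon h/2$ users of $B_0$ to have reduced weight.

\subsection{Statistical results}

\begin{proposition}\label{prop:sampling}
There is an absolute constant $C_1$ such that the following holds with probability at least $1-(m+n)^{-10}$. For every nonempty $H\subset[n]$ and every $E\in\R^{m\times H}$,
\[
p\fro{E}^2\le 50\fro{\mathcal P_{\Omega_0}E}^2+C_1(m+|H|)\log^3(m+n)\,\mx{E}^2 .
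\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume the event of Proposition~\ref{prop:sampling}, which depends only on $\Omega_0$. Whatever the adversary chooses, $\Omega$ contains $\Omega_0\cap([m]\times H)$. Hence Assumption~\ref{as:sampling} holds with
\[
\kappa=\frac{C_1(m+h)\log^3(m+n)}{pmh}\le\frac{C_1\log^3(m+n)}{pm}\Big(1+\frac{m}{\alpha n}\Big)\le\frac{C_1}{C}\cdot\frac{\alpha^2\epsilon^5}{r}.
\]
For $C\ge2^{87}C_1$, Theorem~\ref{thm:det} gives \eqref{eq:main}. Since $p\le1$, Assumption~\ref{as:rate} implies that $r$, $1/p$, $1/\alpha$ and $1/\epsilon$ are at most $m$. The running time then follows from Lemma~\ref{lem:stop}.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

Almost all honest ratings can be recovered efficiently from a nearly minimal sample, for every low-rank matrix and any constant fraction of fake users below one. Three questions remain. What is the best dependence on $\alpha$ and $\epsilon$ for a polynomial-time algorithm? Can one also tolerate gross errors at random positions among the honest ratings, still without incoherence? Does the guarantee extend to users who draw items from an unknown and highly non-uniform distribution, with the error measured under that distribution?

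\appendix

\section{Collection of Useful Notations}

The matrices $X,\Delta,G,G',W,N$ and the numbers $\rho,c_j,d_i$ refer to the state under discussion and are defined in Section~\ref{sec:prelim}. Since all weights are at most $1$, the definitions of $\lambda$ and $r'$ turn \eqref{eq:noise} into
\begin{equation}\label{eq:scaled-noise}
\frac{\lambda^2}{p}\sum_{(i,j)\in\Omega,\ j\in H}t_i^2s_j^2(Y_{ij}-M_{ij})^2\le\lambda^2\zeta^2mh=r' .
\end{equation}
For any $n\times n$ matrix $\Theta$, write $N\Theta=(U\Sb^{1/2})(\Sb^{1/2}V^\top\Theta)$. Lemma~\ref{lem:nuclear} gives
\begin{equation}\label{eq:split}
\nuc{N\Theta}\le\frac12\big(\rho+\tr(\Theta^\top G\Theta)\big).
\end{equation}

\section{Deterministic Results}

\subsection{Analysis of the potential}

\begin{lemma}\label{lem:major}
For every $X'\in\R^{m\times n}$ we have $f(X')\le f(X)+\nuc{WX'}-\rho$.
\end{lemma}

\begin{proof}
Let $q=\rank X'$, and let $U'$ be an orthonormal basis of the column space of $X'$. Because $0\prec W\preceq I$, we have $0<\sigma_k(WX')\le\sigma_k(X')$ for $k\le q$. Moreover,
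\[
\prod_{k\le q}\frac{\sigma_k(WX')}{\sigma_k(X')}=\det(U'^\top W^2U')^{1/2}\ge\det W ,
\]
by eigenvalue interlacing and $W\preceq I$. Since $\sigma\varphi'(\sigma)\le1$, we have $\varphi(\sigma)-\varphi(\sigma')\le\log(\sigma/\sigma')$ whenever $\sigma\ge\sigma'>0$. Summing over $k$ and using $\varphi(\sigma)\le\sigma$ gives
\[
f(X')\le f(WX')-\log\det W\le\nuc{WX'}-\log\det W .
\]
Finally, $f(X)=\rho-\log\det W$ by the definitions of $f$ and $W$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:stop}}

\begin{proof}
Suppose that $s_j$ is multiplied by $\theta$. Then $X$ and $\Delta$ become $X\Theta$ and $\Delta\Theta$, where $\Theta$ is the identity with its $j$-th diagonal entry replaced by $\theta$. By Lemma~\ref{lem:major} and \eqref{eq:split}, $f$ changes by at most $\frac12G_{jj}(\theta^2-1)$. So $\Psi$ changes by at most
\[
\tfrac12c_j(\theta^2-1)-a\log\theta .
\]
This is below $-0.8a$ if $\theta=\frac12$ and $c_j>4a$. It is below $-0.3a$ if $\theta=2$ and $c_j<a/4$. As $f(X)=f(X^\top)$, the same argument applied to the transpose shows that each item update lowers $\Psi$ by at least $0.3b$. By Lemma~\ref{lem:major} and $\rho=\nuc{WX}$, replacing $L$ by $L'$ changes $\Psi$ by at most $\Phi(L')-\Phi(L)\le-1$.

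The potential is nonnegative, and its initial value is $\Psi_0=f(\lambda Y)\le m(1+\log(1+\lambda\fro Y))$. Since $a\ge1/n$ and $b\ge1/m$, there are $O((m+n)\Psi_0)$ updates.

It remains to bound the cost of minimizing $\Phi$. Rescale the ratings so that $\zeta=1$. From $\Psi\le\Psi_0$ we get $\|S^{-1}\|\le e^{\Psi_0/a}$, $\|T^{-1}\|\le e^{\Psi_0/b}$ and $\|W^{-1}\|\le e^{\Psi_0}$ in operator norm, and also $\Phi(L)\le\Psi_0$. Thus $\Phi$ has a minimizer, of Frobenius norm at most $\lambda^{-1}\Psi_0e^{\Psi_0(1+1/a+1/b)}$. The logarithms of this radius and of the Lipschitz constant of $\Phi$ on that ball are polynomially bounded. The ellipsoid method \cite{GLS88} therefore minimizes $\Phi$ to additive error $1$ in polynomial time.

Properties 1 and 2 are the stopping conditions of Algorithm~\ref{alg:reweight}. For Property 3, the last candidate $L'$ satisfies $\min\Phi+1\ge\Phi(L')>\Phi(L)-1$.
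\end{proof}

\subsection{Analysis of the error and the honest load}

\subsubsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
We shrink a few rows and columns until the max-norm is controlled by the nuclear norm. For $y\in(0,1]^m$ and $z\in(0,1]^H$, let $F=\mathrm{diag}(y)\,E\,\mathrm{diag}(z)$, and consider
\[
\log(1+\nuc F)+\frac1{\beta_1m}\sum_i\log\frac1{y_i}+\frac1{\beta_2h}\sum_j\log\frac1{z_j}.
\]
This function is continuous and tends to infinity when any coordinate tends to $0$, so it has a minimizer. Fix one and put $\omega=1+\nuc F$. The singular value decomposition gives vectors with $F_{ij}=u_i\cdot v_j$ and $\sum_i\|u_i\|_2^2=\sum_j\|v_j\|_2^2=\nuc F$.

If $y_i$ is multiplied by $\theta$, then by Lemma~\ref{lem:nuclear} the nuclear norm changes by at most $\frac12\|u_i\|_2^2(\theta^2-1)$. So the function changes by at most
\[
\frac{\|u_i\|_2^2(\theta^2-1)}{2\omega}-\frac{\log\theta}{\beta_1m}.
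\]
This expression vanishes at $\theta=1$ and is nonnegative for every admissible $\theta$. All $\theta\in(0,1)$ are admissible, so $\|u_i\|_2^2\le\omega/(\beta_1m)$. If $y_i<1$, then values slightly above $1$ are admissible too, and equality holds. As $\sum_i\|u_i\|_2^2<\omega$, fewer than $\beta_1m$ items have $y_i<1$. Likewise $\|v_j\|_2^2\le\omega/(\beta_2h)$, and fewer than $\beta_2h$ users have $z_j<1$. In particular,
\[
\mx F^2\le\frac{\omega^2}{\beta_1\beta_2mh}.
\]

Like $E$, the matrix $F$ is the sum of a matrix of rank at most $k$ and one of nuclear norm at most $\nu$. Lemma~\ref{lem:nuclear} gives $\omega\le\sqrt k\fro F+\nu+1$. Applying Assumption~\ref{as:sampling} to $F$, and using $|F_{ij}|\le|E_{ij}|$, we obtain
\[
\fro F^2\le\frac{50}p\fro{\PO E}^2+2\kappa'k\fro F^2+2\kappa'(\nu+1)^2 .
\]
Since $2\kappa'k\le\frac12$, the middle term can be absorbed into the left side. Let $A_0=\{i:y_i=1\}$ and $B_0=\{j:z_j=1\}$. The lemma follows because $E$ and $F$ agree on $A_0\times B_0$.
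\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:load}}

\begin{proof}
Let $L'$ equal $M$ on $A_0\times B_0$ and $L$ elsewhere. Let $E_0$ and $M_0$ be the $m\times n$ matrices whose entries on $A_0\times B_0$ are $E_{ij}$ and $\lambda t_is_jM_{ij}$, and which vanish elsewhere. Put $e=\fro{E_0}$ and $g=\fro{\Delta_{A_0\times B_0}}^2$. Then $\rank M_0\le r$ and $WX(L')=N-WE_0$. By \eqref{eq:scaled-noise}, $\fro{\Delta(L')}^2\le\fro\Delta^2-g+r'$. Property 3 of Lemma~\ref{lem:stop} therefore gives
\begin{equation}\label{eq:near-opt}
\rho+\frac g2\le\nuc{N-WE_0}+\frac{r'}2+2 .
\end{equation}
We bound the nuclear norm on the right in three steps.

\medskip
\noindent{\bfseries Step 1: removing at most $3r$ directions.}
Let $P$ be the coordinate projection of $\R^m$ onto the items outside $A_0$. Let $P_B$ be the coordinate projection of $\R^n$ onto $B_0$. Then
\begin{equation}\label{eq:good-block}
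(I-P)XP_B=M_0+E_0 .
\end{equation}
Put $K=I-W$. By \eqref{eq:W} and the hypothesis on $A_0$,
\begin{equation}\label{eq:bad-load}
0\preceq K\preceq I,\qquad \tr(PK)\le\tr(PG')\le r .
\end{equation}
Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $PKP$ with eigenvalue above $\frac12$. Its rank is at most $2r$, and its range lies in that of $P$. So $P_1=P-Q$ is an orthogonal projection, and
\begin{equation}\label{eq:invertible}
P_1WP_1=P_1-P_1KP_1\succeq\tfrac12P_1 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto
\[
\{v\in\R^n:\ P_Bv=v,\ M_0v=0,\ QXv=0\}.
\]
Then $P_B-\Pi$ is an orthogonal projection of rank at most $3r$. Put $x=\tr(\Pi G)$. By \eqref{eq:good-block},
\begin{equation}\label{eq:XPi}
X\Pi=E_0\Pi+Z,\qquad\text{where } Z=P_1X\Pi .
\end{equation}

\medskip
\noindent{\bfseries Step 2: the items outside $A_0$.}
Multiply \eqref{eq:XPi} on the left by $P_1W$. Since $P_1E_0=0$ and $Z=P_1Z$, this gives
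\[
(P_1WP_1)Z=P_1N\Pi+P_1KE_0\Pi .
\]
By \eqref{eq:invertible}, the nuclear norm of the left side is at least $\frac12\nuc Z$. By Lemma~\ref{lem:nuclear} and \eqref{eq:bad-load},
\begin{align*}
\nuc{P_1N\Pi}&\le\fro{PU\Sb^{1/2}}\,\fro{\Sb^{1/2}V^\top\Pi}=\sqrt{\tr(PG')\,x}\le\sqrt{rx},\\
\nuc{P_1KE_0\Pi}&\le\fro{PK}\,e\le\sqrt{\tr(PK)}\,e\le\sqrt r\,e .
\end{align*}
Hence $\nuc Z\le2\sqrt{rx}+2\sqrt r\,e$.

\medskip
\noindent{\bfseries Step 3: the gain from the replacement.}
By \eqref{eq:XPi} and $E_0=E_0P_B$,
\[
N-WE_0=N(I-\Pi)+WZ-WE_0(P_B-\Pi).
\]
By \eqref{eq:split}, the first term has nuclear norm at most $\rho-x/2$. The last term has rank at most $3r$ and Frobenius norm at most $e$. Using Step 2 and $2\sqrt{rx}\le x/4+4r$, we get
\[
\nuc{N-WE_0}\le\rho-\frac x2+2\sqrt{rx}+(2+\sqrt3)\sqrt r\,e\le\rho-\frac x4+4r+4\sqrt r\,e .
\]
Substituting into \eqref{eq:near-opt} and using $1\le r\le r'$ yields
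\[
x+2g\le 26r'+16\sqrt r\,e .
\]
Finally, $G\preceq I$ gives $\tr(P_BG)\le x+3r$. The rows of $\Delta$ outside $A_0$ have total squared norm at most $\sum_{i\notin A_0}d_i\le r$. Therefore
\[
\sum_{j\in B_0}c_j\le(x+3r)+(g+r)\le30r'+16\sqrt r\,e. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Consider the final state, and let $E$ be as in \eqref{eq:E}. By Lemma~\ref{lem:stop},
\begin{equation}\label{eq:total}
\rho\le\sum_id_i=\sum_jc_j\le4R .
\end{equation}

\medskip
\noindent{\bfseries The error is bounded by the load.}
Write $X=X_1+X_2$, where $X_1$ collects the singular values above $1$. Then $\rank X_1\le\rho\le4R$. Split $X_2$ through the square roots of its singular values. Lemma~\ref{lem:nuclear} shows that its restriction to the columns in $H$ has nuclear norm at most
\[
\Big(\rho\sum_{j\in H}G_{jj}\Big)^{1/2}\le\sqrt{4R\cdot4ah}=4R\sqrt{h/n}=:\nu ,
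\]
and $\nu\ge1$. So $E$ is the sum of a matrix of rank at most $4R+r\le5R=:k$ and one of nuclear norm at most $\nu$.

Set $\beta_1=2^{-26}\alpha\epsilon^2$ and $\beta_2=2^{-21}\epsilon$. By \eqref{eq:params} and the hypothesis on $\kappa$,
\[
4b\,\beta_1m=r,\qquad 4a\,\beta_2h=r',\qquad \kappa'=\frac{\kappa}{\beta_1\beta_2}\le\frac{2^{-40}\alpha\epsilon^2}{r}=\frac{r}{4\alpha R^2}.
\]
Thus $4\kappa'k\le5r/(\alpha R)\le1$ and $4\kappa'(\nu+1)^2\le16\kappa'\nu^2\le64r'$. Let $A_0$ and $B_0$ be the sets given by Lemma~\ref{lem:block}, and put
\[
e=\fro{E_{A_0\times B_0}},\qquad \Gamma=\sum_{j\in B_0}c_j .
\]
The users in $H\setminus B_0$ have total load at most $4a\beta_2h=r'$. So the honest columns of $\Delta$ have total squared norm at most $\Gamma+r'$. With \eqref{eq:scaled-noise}, this gives $p^{-1}\fro{\PO E}^2\le2(\Gamma+r')+2r'$. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:e}
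e^2\le200\Gamma+464r' .
\end{equation}

\medskip
\noindent{\bfseries The load is bounded by the error.}
The items outside $A_0$ have total load at most $4b\beta_1m=r$, so Lemma~\ref{lem:load} applies. Using $16\sqrt r\,e\le e^2/400+25600r$ and \eqref{eq:e}, we find
\[
\Gamma\le30r'+\frac{e^2}{400}+25600r\le\frac\Gamma2+25632r' .
\]
Hence $\Gamma\le2^{16}r'$, and \eqref{eq:e} gives $e^2\le2^{24}r'$.

\medskip
\noindent{\bfseries Few weights are below one.}
Let $A=\{i\in A_0:t_i=1\}$ and $B=\{j\in B_0:s_j=1\}$. By Lemma~\ref{lem:stop} and \eqref{eq:total},
\[
|A_0\setminus A|\le\frac{4R}{b/4}=\frac{\epsilon m}2,\qquad
|B_0\setminus B|\le\frac{\Gamma}{a/4}\le\frac{2^{18}r'}{a}=\frac{\epsilon h}2 .
\]
As $\beta_1,\beta_2\le\epsilon/2$, we have $|A|\ge(1-\epsilon)m$ and $|B|\ge(1-\epsilon)h$. On $A\times B$ we have $E=\lambda(L-M)$. Therefore
\[
\fro{(L-M)_{A\times B}}\le\frac e\lambda\le\frac{2^{12}\sqrt{r'}}{\lambda}=2^{12}\zeta\sqrt{mh}. \qedhere
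\]
\end{proof}

\section{Statistical Results}

\subsection{Proof of Proposition~\ref{prop:sampling}}

\begin{proof}
Let $\ell=\log(m+n)$, and let $\theta$ range over $\{2^{-q}:0\le q\le\lceil\log_2(m+n)\rceil\}$. By homogeneity it suffices to treat matrices with $\mx E=1$. Their entries lie in $[-1,1]$.

\medskip
\noindent{\bfseries Nets.}
Fix $H$ of size $h$, and fix $\theta$. Write $E_{ij}=u_i\cdot v_j$ with vectors of norm at most $1$. Lemma~\ref{lem:jl} maps these vectors to dimension $O(\ell/\theta^2)$ and changes every inner product by at most $\theta/8$. In particular the images have norm at most $2$. Round each image to a fixed $(\theta/32)$-net of the ball of radius $2$. This changes the inner products by at most a further $\theta/8$. Since $\log(1/\theta)=O(\ell)$, the net can be taken of size $\exp(O(\ell^2/\theta^2))$. We obtain a family $\mathcal N_{H,\theta}$ of matrices, independent of $\Omega_0$, with
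\[
\log|\mathcal N_{H,\theta}|=O\big((m+h)\ell^2/\theta^2\big),
\]
such that every $E$ is within $\theta/4$ of a member in every entry.

\medskip
\noindent{\bfseries Counting large entries.}
For $E'\in\mathcal N_{H,\theta}$ let $D(E')=\{(i,j):|E'_{ij}|\ge3\theta/4\}$. Any fixed set $D$ satisfies
\[
\mathbb E\exp(-|D\cap\Omega_0|)=\big(1-p(1-\exp(-1))\big)^{|D|}\le\exp(-p|D|/2).
\]
By Markov's inequality, $p|D|\le2|D\cap\Omega_0|+2\tau$ except with probability $\exp(-\tau)$. Take $\tau=\log|\mathcal N_{H,\theta}|+(h+13)\ell$. There are at most $n^h$ sets $H$ of size $h$, at most $n$ sizes, and at most $(m+n)^2$ values of $\theta$. So with probability at least $1-(m+n)^{-10}$, the inequality holds for all the sets $D(E')$ at once. Assume this event.

If $E'$ approximates $E$, then $D(E')$ contains all positions where $|E_{ij}|\ge\theta$, and only positions where $|E_{ij}|\ge\theta/2$. Hence
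\begin{equation}\label{eq:count}
p\,\big|\{(i,j):|E_{ij}|\ge\theta\}\big|\le2\,\big|\{(i,j)\in\Omega_0:|E_{ij}|\ge\theta/2\}\big|+O\big((m+h)\ell^2/\theta^2\big).
\end{equation}

\medskip
\noindent{\bfseries Summing over scales.}
Entries below the smallest $\theta$ contribute at most $mh/(m+n)^2\le1$ to $\fro E^2$. Every other entry satisfies $\theta\le|E_{ij}|<2\theta$ for some $\theta$. Multiply \eqref{eq:count} by $4\theta^2$ and sum over the $O(\ell)$ values of $\theta$:
\[
p\fro E^2\le1+8\sum_{(i,j)\in\Omega_0,\ j\in H}\ \sum_{\theta\le2|E_{ij}|}\theta^2+O\big((m+h)\ell^3\big).
\]
The inner sum is at most $\frac{16}3E_{ij}^2$, and $8\cdot\frac{16}3<50$. This proves the proposition.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Standard properties of the nuclear norm]\label{lem:nuclear}
Let $F,F_1,F_2$ be matrices of compatible sizes.
\begin{enumerate}
\item $\nuc{F_1F_2}\le\fro{F_1}\fro{F_2}\le\frac12(\fro{F_1}^2+\fro{F_2}^2)$.
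\item Multiplying $F$ on either side by a matrix of operator norm at most $1$ does not increase any singular value.
\item If $F=F_1+F_2$ and $\rank F_1\le k$, then $\sum_{q>k}\sigma_q(F)\le\nuc{F_2}$ (the Eckart--Young--Mirsky theorem). Hence $\nuc F\le\sqrt k\fro F+\nuc{F_2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Johnson--Lindenstrauss \cite{JL84}]\label{lem:jl}
Let $w_1,\dots,w_q$ be $q\ge2$ vectors of norm at most $1$, and let $\delta\in(0,1)$. There are vectors $w'_1,\dots,w'_q$ in dimension $O(\delta^{-2}\log q)$ with $|w'_i\cdot w'_j-w_i\cdot w_j|\le\delta$ for all $i$ and $j$, including $i=j$.
\end{lemma}

\end{document}
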